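# What a Forward Pass Is Worth: Optimal Hybrid Variance Reduction with One Backward Pass per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction compares the gradients of one sample at two points. VAMO (Chen and Ma, 2025) tries to make this comparison with one backward pass and a few forward passes. We determine what methods of this kind can achieve on smooth nonconvex problems. Let $T=L\Delta/\varepsilon^2$ and $B=\min\{n,\sigma^2/\varepsilon^2\}$. With $Q$ forward passes in dimension $d$, the optimal number of backward passes is
$$\Theta\Big(\frac{BT}{1+Q/(dT)}\Big),$$
until $Q$ reaches order $d\sqrt B\,T$, at which point none is needed. On fresh samples this law holds against all randomized algorithms, with unlimited memory and exact function values. On finite sums with recurring random draws, the same law governs sample accesses, up to logarithms, for optimizers with $\tilde O(d)$ bits of state.

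A hybrid method can therefore beat both pure oracles by polynomial factors. For $d\le\sigma^2/\varepsilon^2$ it needs $\Theta(\sqrt d\,\sigma L\Delta\varepsilon^{-3})$ passes on fresh samples, against $\Theta(\sigma^2L\Delta\varepsilon^{-4})$ with backward passes alone and $\Theta(d\sigma L\Delta\varepsilon^{-3})$ with forward passes alone. The optimal method assigns the two oracles the opposite roles from VAMO, and its dependence on $d$ is unavoidable.

## 1 Introduction

Stochastic gradient descent (SGD) makes one backward pass per sample and stores little beyond the model. Variance-reduced methods converge faster but give up one of these properties. SVRG (Johnson and Zhang, 2013) and SPIDER (Fang et al., 2018) differentiate each sample twice, while SAGA (Defazio et al., 2014) stores a gradient for every sample.

Zeroth-order (ZO) estimates suggest a third option, since a forward pass needs no stored activations. VAMO keeps one first-order (FO) gradient per sample and builds the SVRG correction from function values. Its aim is to improve on SGD with little memory and no dependence on $d$. However, its guarantee of $O(1/t+1/b)$ after $t$ steps with batch size $b$ is also the guarantee of mini-batch SGD with a constant step size. The motivating question thus remains: can forward passes replace the second backward pass, and at what price?

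We answer this question with three results.

- **An algorithm (Theorem 1).** FO snapshots with ZO corrections use $N=O(BT/E)$ backward passes and $Q=O(dET)$ forward passes, for any epoch length $E\le\sqrt B$.
- **A matching lower bound (Theorem 2).** Between the two pure regimes, every algorithm obeys the product law $NQ=\Omega(dBT^2)$. Forward passes may be spent adaptively on any sample, at any time and any point.
- **Recurring samples (Theorem 3).** On a finite sum, an optimizer can also try to remember a sample until it is drawn again. We prove that the product law survives for every optimizer with a light state, however that state is encoded.

These results confirm the premise behind VAMO, that mixing the oracles can beat either one. They also rule out its dimension-free goal. With $q$ directions per sample and $d\ge qB$, no light-memory method improves on the better of SGD and gradient descent by more than logarithmic factors.

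## 2 Related Work

**First-order optimization.** Recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018) needs $O(B+\sqrt B\,T)$ gradients when each sample can be differentiated twice. Arjevani et al. (2023) prove stochastic lower bounds of order $\varepsilon^{-4}$ under bounded variance and $\varepsilon^{-3}$ under mean-squared smoothness. Peng, Tang and Jia (2026) prove $\Omega(n+\sqrt n\,T)$ for individually smooth components. We borrow their idea of spreading each hidden direction weakly over all components, as well as the radial map of Carmon et al. (2020). Multiscale hard functions in low dimension are also known (Zhou, Liu and Suzuki, 2026); we build a short one suited to our argument.

**Zeroth-order optimization.** ZO variance reduction was developed by Liu et al. (2018), Fang et al. (2018) and Ji et al. (2019). The last work pairs an accurate coordinate-wise snapshot with random-direction corrections. MARINA (Gorbunov et al., 2021) similarly pairs exact gradients with compressed differences. Our algorithm follows this pattern, and our main technical contribution is to prove it optimal. Xia and Yuan (2026) prove an $\Omega(d\varepsilon^{-4})$ stochastic bound and noiseless exact-value bounds, both without gradient queries.

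**Memory lower bounds.** Marsden et al. (2022) and Chen and Peng (2023) give memory–query trade-offs for a single convex function. We use the principle that a short state says little about a randomly sampled part of a long input (Nisan and Zuckerman, 1996). By itself, this does not bound what the state says about a *sum* over samples. Lemma 3 supplies that step.

**Hybrid algorithms.** Besides VAMO, Addax (Li et al., 2024) and the method of Ma, Yu and Huang (2026) combine FO and ZO updates. We know of no published matching trade-off between the two kinds of pass. Table 1 summarizes the consequences of ours. The pure columns are the endpoints of the trade-off, and our contribution is the curve between them.

**Table 1.** Optimal total number of passes with at most one backward pass per sample drawn, in regime (2) below. Every sample access is charged at least one pass.

| Setting | Backward only | Forward only | Hybrid |
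|---|---|---|---|
| Fresh samples, any memory, $B=\sigma^2/\varepsilon^2$ | $\Theta(BT)$ | $\Theta(d\sqrt B\,T)$ | $\Theta(\min\{B,\sqrt{dB}\}\,T)$ |
| Finite sum, $\tilde O(d)$ bits, $B=n$ | $\tilde\Theta(nT)$ | $\Theta(d\sqrt n\,T)$ | $\tilde\Theta(\min\{n,\sqrt{dn}\}\,T)$ |

## 3 Preliminaries

The objective is
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,\qquad f(0)-\inf f\le\Delta. \tag{1}$$

### 3.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

These are the assumptions of VAMO. Put $T=L\Delta/\varepsilon^2$ and $B=\min\{n,\sigma^2/\varepsilon^2\}$. Throughout, for a sufficiently large universal constant $C_0$, we assume
$$B\ge C_0,\qquad T\ge C_0\sqrt B,\qquad d\ge C_0\log^2(nT). \tag{2}$$

### 3.2 Convergence Notion and Access Models

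An algorithm *solves* the problem if, on every instance, its output satisfies $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$. A *forward pass* returns $f_i(x)$. A *backward pass* returns $(f_i(x),\nabla f_i(x))$. Both are exact. Algorithms are arbitrary measurable rules with a free random seed, and their budgets hold on every run.

**Model A (free access).** Memory is unlimited, and the index, point and type of every query are chosen adaptively.

- $N$ bounds the number of components that receive a backward pass.
- $Q$ bounds the number of forward passes. Each *repeated* backward pass on a component counts as $d+1$ forward passes.

The *fresh-sample setting* is Model A with no repeated backward passes and $n\ge C_0(BT)^2$.

**Model B (random draws, $S$ bits).** Between steps the algorithm keeps $S$ bits, where $d\le S\le nd$. It may read the step number and all past indices for free. There are two kinds of step.

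- A *visit* costs one access. An independent uniform index $i$ is revealed. The algorithm adaptively makes forward passes and at most one backward pass on $f_i$.
- A *sweep* costs $n$ accesses. The algorithm makes up to $2d$ queries of either type on every component, at points fixed before the sweep starts.

Computation within a step is unrestricted. Here $N$ bounds the number of accesses, and $Q$ bounds the number of forward passes made during visits. VAMO with finite-precision state belongs to Model B: its snapshot is a sweep, and each mini-batch sample is a visit.

### 3.3 ZO Gradient Estimation

For independent uniform unit vectors $u_1,\dots,u_q$, where $1\le q\le d$, let
$$\hat\nabla f_i(x)=\frac d{q\mu}\sum_{j=1}^q\big(f_i(x+\mu u_j)-f_i(x)\big)u_j .$$
Only our upper bound uses this estimator.

### 3.4 Notations

The letters $c,C$ denote positive universal constants that may change from line to line. Norms are Euclidean or operator norms unless marked otherwise. Tildes hide powers of $\Lambda=\log(ndT(1+\sigma/\varepsilon))$.

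## 4 Hybrid Variance Reduction with the Roles Exchanged

### 4.1 From ZO Snapshots to ZO Corrections

A ZO estimate multiplies the second moment of its target by about $d/q$. VAMO applies it to component gradients, which are large. We apply it to differences of gradients at consecutive iterates, which are small, and reserve backward passes for the snapshot.

**Algorithm 1** (epoch length $E$, $q$ directions).

1. Set $x_0=0$, $\eta=\varepsilon/(100L)$, $T'=\lceil4000T\rceil$, $B'=\lceil10^4\sigma^2/\varepsilon^2\rceil$, $b=\lceil Ed/q\rceil$ and $\mu=\varepsilon/(200dLE)$.
2. For $t=0,\dots,T'-1$:
   - If $E$ divides $t$, let $v_t$ be the mean of $B'$ independently sampled gradients at $x_t$. If $n\le B'$, use the full gradient instead.
   - Otherwise draw $b$ independent indices, forming a batch $I$. Using the same fresh directions at both points, set
   $$v_t=v_{t-1}+\frac1b\sum_{i\in I}\big(\hat\nabla f_i(x_t)-\hat\nabla f_i(x_{t-1})\big).$$
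   - Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with $0/0=0$.
3. Return a uniformly random one of $x_0,\dots,x_{T'-1}$.

### 4.2 Convergence and Memory

**Theorem 1.** For every integer $1\le E\le\sqrt B$, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $3/4$. It can be run with $O(d\Lambda)$ bits of state.

- Its snapshots use $O(BT/E)$ backward passes.
- Its corrections use $O(dET)$ forward passes in $O(dET/q)$ visits. There are no corrections if $E=1$.

A variant uses $O(d\sqrt B\,T)$ forward passes and no backward passes.

The proof is in Appendix A. In the fresh-sample setting, the snapshot indices are all distinct with probability at least $11/12$. The algorithm may therefore abort on a repeat and still solve the problem.

## 5 Matching Lower Bounds

**Theorem 2 (Free access).** Every algorithm that solves the problem in Model A satisfies
$$Q\ge c\,d\sqrt B\,T\qquad\text{or}\qquad N\ge\frac{c\,BT}{1+Q/(dT)}.$$

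**Theorem 3 (Recurring samples).** Every algorithm that solves the problem in Model B satisfies
$$Q\ge c\,d\sqrt B\,T\qquad\text{or}\qquad N\ge\frac{c\,BT}{1+Q/(dT)+\sqrt{BS/(nd)}}.$$

The proofs are in Appendices B–E. Take $E\asymp1+Q/(dT)$ and $q=d$ in Theorem 1. This matches Theorem 2 up to constants on fresh samples. For state size $S=\tilde\Theta(d)$, it matches Theorem 3 up to logarithms, and up to constants once $Q\ge dT\sqrt{BS/(nd)}$.

The hard instance forces the algorithm to find about $T/R$ hidden directions in order. Each component carries each direction under noise $R$ times larger than the signal. It also carries a much larger random affine term, which we call its *mask*. A backward pass is nearly useless until the mask is removed, and a forward pass removes only one dimension of it. Finding one direction then costs either $\Omega(B)$ samples or $\Omega(dR^2)$ forward passes.

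## 6 Applications

**Corollary 1 (A hybrid beats both pure oracles).** On fresh samples, let a forward pass cost $1$ and a backward pass cost $\lambda\in[1,d]$. The optimal total cost is
$$\Theta\big(T\min\{\lambda B,\sqrt{\lambda dB}\}\big).$$
Backward passes alone cost $\Theta(\lambda BT)$, and forward passes alone cost $\Theta(d\sqrt B\,T)$.

*Proof.* Theorem 2 gives $Q\ge cd\sqrt B\,T$, or $N\ge cBT$, or $NQ\ge cdBT^2$. Each alternative implies the claimed bound on $Q+\lambda N$. Setting $Q=0$ or $N=0$ gives the pure cases. For the upper bounds, apply Theorem 1 with $E=\max\{1,\lfloor\sqrt{\lambda B/d}\rfloor\}$, with $E=1$, and in its forward-only variant. ∎

For constant $\lambda$ and $d=\sqrt B$, the hybrid is cheaper than either pure strategy by a factor of order $B^{1/4}$. The second row of Table 1 follows in the same way from Theorem 3, with its forward-only entry coming from Theorem 2.

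**Corollary 2 (The dimension cannot be avoided).** Consider a method in Model B with $S=\tilde O(d)$ and at most $4q$ forward passes per visit, where $1\le q\le d$. It needs
$$N=\tilde\Omega\big(T\min\{B,\sqrt{Bd/q}\}\big)$$
accesses, and Algorithm 1 attains this rate.

*Proof.* Substitute $Q=4qN$ and $BS/(nd)\le S/d$ in Theorem 3. For the upper bound take $E=\max\{1,\lfloor\sqrt{Bq/d}\rfloor\}$. ∎

This applies to VAMO with any step sizes, mixing coefficients, directions and snapshot schedule. When $d\ge qB$, the bound is $\tilde\Omega(BT)$, which SGD or gradient descent already attains.

## 7 Conclusion

With one backward pass per sample, forward and backward passes trade off according to $NQ\asymp dBT^2$. Mixing them gives a polynomial advantage when $1\ll d\ll B$. To reach the rate of a second backward pass, about $d$ forward passes per sample are necessary.

Theorem 2 places no restriction on forward passes. Theorem 3 requires each one to be made on the current sample or within a sweep. Extending it to forward passes on freely chosen components remains open.

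## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- J. Chen, Z. Ma. VAMO: Efficient zeroth-order variance reduction for SGD with faster convergence. arXiv:2505.13954, 2025.
- X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534, 2023.
- A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: Faster non-convex distributed learning with compression. ICML, 2021.
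- K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- Z. Li et al. Addax: Utilizing zeroth-order gradients to improve memory efficiency and performance of SGD for fine-tuning language models. Preprint, 2024.
- S. Liu et al. Zeroth-order stochastic variance reduction for nonconvex optimization. NeurIPS, 2018.
- S. Ma, P. Yu, H. Huang. New hybrid fine-tuning paradigm for LLMs: Algorithm design and convergence analysis framework. arXiv:2604.09940, 2026.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
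- N. Nisan, D. Zuckerman. Randomness is linear in space. *JCSS*, 1996.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A Proof of Theorem 1

We allow each iterate to be rounded with error at most $\eta/2$. We allow $v_t$ to be rounded with total error at most $\varepsilon/200$ per epoch. In particular $\|x_t-x_{t-1}\|\le2\eta$.

**Estimation error.** Let $g=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$. By smoothness, the correction from sample $i$ is within $dL\mu$ of $\frac dq\sum_j\langle g,u_j\rangle u_j$. Given the past, the latter vector has mean $\nabla f(x_t)-\nabla f(x_{t-1})$. Its second moment is at most $(1+d/q)(2L\eta)^2\le8L^2\eta^2d/q$.

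Within an epoch, $e_t=v_t-\nabla f(x_t)$ is therefore a martingale plus a remainder. The martingale has second moment at most $10^{-4}\varepsilon^2+8L^2\eta^2=(0.03\varepsilon)^2$. The remainder has norm at most $EdL\mu+\varepsilon/200=0.01\varepsilon$. Hence $\mathbb E\|e_t\|\le0.04\varepsilon$.

**Descent.** Since $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$, we have
$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|+2\eta\|e_t\|+2L\eta^2 .$$
Summing over $t$ gives
$$\frac1{T'}\sum_t\mathbb E\|\nabla f(x_t)\|\le\frac{2\Delta}{\eta T'}+0.16\varepsilon+4L\eta\le\frac\varepsilon4 .$$
Markov's inequality gives the success probability.

**Resources.** The query counts follow from the parameter choices and $E\le T$. The output time is chosen in advance, so the state consists of two iterates, an accumulator and counters.

We have $\|x_t\|\le2\eta T'$, $\|\nabla f(0)\|\le\sqrt{2L\Delta}$ and $\|\nabla f_i-\nabla f\|\le\sigma\sqrt n$. So the range of each stored number, divided by its required precision, is polynomial in $n,d,T,1+\sigma/\varepsilon$. Words of $O(\Lambda)$ bits suffice.

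For the variant, take $E=\lfloor\sqrt B\rfloor$ and compute each snapshot gradient from $d+1$ values by coordinate differences. With a small enough increment, the error fits within the rounding allowance. ∎

## B Gaussian Measurements

In Appendices B and C, the vectors $X_i=(z_i,w_i)\in\mathbb R^{d+1}\times\mathbb R^m$ are independent standard Gaussians. We consider two kinds of measurement of $X_i$.

- A *scalar measurement* returns one linear functional of $X_i$.
- A *masked measurement* returns $z_i+\Gamma w_i$ for a chosen matrix with $\|\Gamma\|_F^2\le\beta$.

Suppose a bounded number of adaptive measurements have been made, and let $V_i$ be the span of the functionals applied to $X_i$. By successive Gaussian conditioning, the $X_i$ remain independent given the transcript. Their conditional laws are Gaussian with means $P_{V_i}X_i$ and covariances $I-P_{V_i}$, where $P_V$ is the orthogonal projection onto $V$.

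Let $\Pi$ be the projection onto the $w$-coordinates. Define the *exposure* of $V$ as $\operatorname{ex}(V)=\operatorname{tr}(\Pi P_V)$. It has three properties.

- **(E1)** Functionals of $z$ alone span a space of exposure $0$.
- **(E2)** Adding one functional raises the exposure by at most $1$.
- **(E3)** The rows of a masked measurement span a space of exposure $\operatorname{tr}(\Gamma^\top(I+\Gamma\Gamma^\top)^{-1}\Gamma)\le\beta$.

**Lemma 1.** If $\phi$ is a function of the transcript and $\|\phi\|\le1$, then
$$\mathbb E\Big\langle\phi,\sum_iw_i\Big\rangle\le\Big(\mathbb E\sum_i\operatorname{ex}(V_i)\Big)^{1/2}.$$

*Proof.* The conditional covariance of $\sum_iw_i$ has trace $nm-\sum_i\operatorname{ex}(V_i)$. By the law of total variance, its conditional mean has second moment $\mathbb E\sum_i\operatorname{ex}(V_i)$. Apply Cauchy–Schwarz. ∎

The next lemma allows arbitrary prior knowledge of the measured vector.

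**Lemma 2.** Fix an adaptive rule that makes at most one masked measurement and a bounded number of scalar measurements of $X=(z,w)$. Let $O$ be its transcript and $\nu=\nu(O)$ its number of scalar measurements. Let $\gamma$ be the standard Gaussian law. For every law $P$ of $X$ with $\mathrm{KL}(P\|\gamma)<\infty$,
$$\mathbb E_P\|\mathbb E_P[w\mid O]\|^2\le10\big(\mathrm{KL}(P\|\gamma)+\mathbb E_P\nu+\beta/2\big).$$

*Proof.* First work under $\gamma$, and put $\bar w=\mathbb E_\gamma[w\mid O]$. Orthogonalize the functionals in the order in which they are measured.

Each nonredundant scalar measurement reveals a conditionally standard Gaussian coefficient $\zeta_r$ along a new orthonormal direction. The masked measurement changes the conditional mean of $w$ by a conditionally centered Gaussian vector $G$ with covariance at most $I$. By (E2) and (E3), the trace of that covariance is at most $\beta+\nu'$, where $\nu'\le\nu$ counts the preceding scalar measurements. Thus
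$$\|\bar w\|^2\le2\sum_r\zeta_r^2+2\|G\|^2.$$

A centered Gaussian $Y$ with covariance $\Sigma\preceq I$ satisfies $\mathbb Ee^{\|Y\|^2/4}\le e^{\operatorname{tr}\Sigma/2}$. Applying this conditionally at each measurement gives
$$\mathbb E_\gamma\exp\big(\|\bar w\|^2/8-\nu-\beta/2\big)\le1. \tag{3}$$

Let $a(O)=\mathbb E_P[w\mid O]$. Under $\gamma$, the conditional covariance of $w$ is at most $I$, so
$$\mathbb E_\gamma\big[e^{(2\langle a,w\rangle-\|a\|^2)/10}\,\big|\,O\big]\le e^{\langle a,\bar w\rangle/5-2\|a\|^2/25}\le e^{\|\bar w\|^2/8}.$$
By (3), the variable $Y=(2\langle a,w\rangle-\|a\|^2)/10-\nu-\beta/2$ has $\mathbb E_\gamma e^Y\le1$. The Donsker–Varadhan inequality $\mathbb E_PY\le\mathrm{KL}(P\|\gamma)+\log\mathbb E_\gamma e^Y$ now proves the claim, because $\mathbb E_P\langle a,w\rangle=\mathbb E_P\|a\|^2$. ∎

## C Random Draws with Bounded State

A small state can hold a sum of many masked vectors and cancel the masks as their indices recur. If future indices were known, this would reveal a sum of many $w_i$. We show that the randomness of the draws prevents this, for every encoding of the state.

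Fix $W\le n/4$. Let $j_1,\dots,j_{2W}$ be uniform indices and $s_1,\dots,s_{2W}$ uniform signs, all independent of each other and of $X$. Consider states $M_0,\dots,M_{2W}$ in a set of size at most $e^{S'}$ that evolve as follows.

- $M_0$ is a function of $z=(z_i)_i$ and $w_{i_0}$, for an index $i_0=i_0(z)$.
- If $s_t=1$, then $M_t=M_{t-1}$.
- If $s_t=-1$, a rule as in Lemma 2 is applied to $X_{j_t}$, and $M_t$ is computed from its transcript. Both the rule and the update may depend on $(M_{t-1},j_{\le t},s_{<t})$.

Assume that at most $\bar Q$ scalar measurements are made in total.

**Lemma 3.** If $\phi=\phi(M_{2W})$ and $\|\phi\|\le1$, then
$$\mathbb E\Big\langle\phi,\sum_iw_i\Big\rangle\le C\big(m+\bar Q+W\beta+WS'/n\big)^{1/2}.$$

*Proof.* Let $O_t$ be the transcript that step $t$ would produce if $s_t=-1$, and let $\nu_t$ be its number of scalar measurements. Both are defined whatever the value of $s_t$. Put
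$$\mathcal I_t=\{j_u:u>t\}\setminus\{j_t\},\qquad\kappa_t=\#\{u>t:j_u=j_t\},\qquad U_t=\prod_{u>t:\,j_u=j_t}(1+s_u).$$
For fixed $j$ and $s$, taking expectation over $X$ only, define
$$a_t=\mathbb E_X[w_{j_t}\mid M_{t-1},X_{\mathcal I_t},O_t].$$
This vector depends on the signs only through $s_{<t}$.

*Step 1: replacing the sum.* Put $U^i=\prod_{u:j_u=i}(1+s_u)$. Telescoping gives, for every $i$,
$$1=U^i-\sum_{t:j_t=i}s_tU_t. \tag{4}$$

Fix $j$ and $s$. If $U_t\ne0$, then $X_{j_t}$ is not measured after step $t$. In that case $\phi$ is a function of $(M_{t-1},X_{\mathcal I_t},O_t)$, so $\mathbb E_X\langle\phi,w_{j_t}\rangle=\mathbb E_X\langle\phi,a_t\rangle$.

If $U^i\ne0$, then $X_i$ is never measured. In that case $\phi$ does not depend on $w_i$ when $i\ne i_0$, so $\mathbb E_X[\langle\phi,w_i\rangle\mathbf 1_{i\ne i_0}]=0$.

Multiply (4) by $\mathbb E_X\langle\phi,w_i\rangle$, sum over $i$, and average over $j$ and $s$:
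$$\mathbb E\Big\langle\phi,\sum_iw_i\Big\rangle=\mathbb E\langle\phi,U^{i_0}w_{i_0}\rangle-\mathbb E\Big\langle\phi,\sum_ts_tU_ta_t\Big\rangle. \tag{5}$$
The first term is at most $\sqrt m$, since $U^i\ge0$, $\mathbb E_sU^i=1$, and $i_0$ is independent of $w$.

*Step 2: orthogonality.* Suppose $t<u$ and $j_t\ne j_u$. In $\langle s_tU_ta_t,s_uU_ua_u\rangle$, the sign $s_u$ occurs only as the explicit factor. This inner product therefore has mean zero.

Among the times with a common index, the numbers $\kappa_t$ are distinct, so $\sum2^{-\kappa_t}\le2$. Also, given $j$, the variable $U_t$ is independent of $a_t$ and has second moment $2^{\kappa_t}$. Weighted Cauchy–Schwarz within each index gives
$$\mathbb E\Big\|\sum_ts_tU_ta_t\Big\|^2\le2\sum_t\mathbb E\big[4^{\kappa_t}\|a_t\|^2\big]. \tag{6}$$

*Step 3: the size of $a_t$.* Apply Lemma 2 to the conditional law of $X_{j_t}$ given $(M_{t-1},X_{\mathcal I_t})$. For fixed $j$ and $s$, with mutual information in nats, this gives
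$$\mathbb E_X\|a_t\|^2\le10\big(I(X_{j_t};M_{t-1}\mid X_{\mathcal I_t})+\mathbb E_X\nu_t+\beta/2\big). \tag{7}$$

Fix $(j_{<t},s_{<t})$, so that $M_{t-1}$ is a fixed function of $X$. Let $\iota_r$ be the average of $I(X_i;M_{t-1}\mid X_{\mathcal I})$ over all pairs with $|\mathcal I|=r$ and $i\notin\mathcal I$. The chain rule along a random permutation gives $\sum_{r=0}^{n-1}\iota_r\le S'$.

The $X_i$ are independent, so $I(X_i;M_{t-1}\mid X_{\mathcal I})=I(X_i;M_{t-1},X_{\mathcal I})$. Hence $\iota_r$ is nondecreasing in $r$, and $\iota_r\le2S'/n$ for $r\le n/2$.

Given $\kappa_t$ and $|\mathcal I_t|$, the pair $(j_t,\mathcal I_t)$ is uniform by symmetry. So the information term in (7) has conditional mean at most $2S'/n$.

Finally, $\kappa_t$ is independent of $\nu_t$, and $\mathbb E4^{\kappa_t}\le(1+3/n)^{2W}\le e^{3/2}$. Since $s_t$ is also independent of $\nu_t$, we have $\sum_t\mathbb E\nu_t\le2\bar Q$. Thus (6) is at most $C(WS'/n+\bar Q+W\beta)$. Substituting in (5) finishes the proof. ∎

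## D The Hard Instance

### D.1 A Smooth Search Tree

Fix $H\ge2$. Split $x=(p_1,\dots,p_H)$ into blocks of dimensions $m_1=m=\lceil d/2\rceil$ and $m_\ell\ge d/(4H)$. Define
$$\varrho(p)=\sqrt{1+\|p\|^2},\qquad\psi(p)=\nabla\varrho(p)=p/\varrho(p).$$
Then $\psi'=(I-\psi\psi^\top)/\varrho$, and $\psi,\psi',\psi''$ are bounded by universal constants.

Take the complete binary search tree on the *keys* $1,\dots,K$, where $K=2^H-1$. Key $k$ has level $\ell(k)\in\{1,\dots,H\}$. Odd keys have level $1$, and the root has level $H$. Below the keys are leaves $0,\dots,K$, with leaf $j$ lying between keys $j$ and $j+1$. The path to leaf $j$ turns right at key $j$ and left at key $j+1$, whenever these keys exist.

Draw independent standard Gaussians $\xi_k\in\mathbb R^{m_{\ell(k)}}$. With $\ell=\ell(k)$, put
$$\theta_k=\xi_k/\sqrt{m_\ell},\qquad e_k=\xi_k/\|\xi_k\|,\qquad\omega_k(x)=\langle e_k,p_\ell\rangle-\varrho(p_\ell)/2.$$
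A point $x$ *touches* key $k$ if $\omega_k(x)>0$. This forces $\langle e_k,p_\ell\rangle>\|p_\ell\|/2$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $r_\ell=(3/2)^\ell$ and
$$\chi_k=\chi(\omega_k/r_\ell-1),\qquad h_k=h_{(\ell)}(\omega_k),\qquad h_{(\ell)}(a)=\int_0^a\chi(u)\chi(2r_\ell+1-u)\,du.$$
Note that $0\le h_k\le2r_\ell+1$ and that $h_{(\ell)}'=1$ on $[1,2r_\ell]$. Both $\chi_k$ and $h_k$ vanish, with their gradients, at points that do not touch $k$.

Attach to each leaf $j<K$ the function $-2-\langle\theta_{j+1},\psi(p_{\ell(j+1)})\rangle$, and attach $0$ to leaf $K$. To a key $k$ of level $\ell$, whose children carry $F_{\rm left}$ and $F_{\rm right}$, attach
$$F_k=(1-\chi_k)F_{\rm left}+\chi_k(F_{\rm right}-D_{\ell-1})-h_k, \tag{8}$$
where $D_0=4$ and $D_\ell=2D_{\ell-1}+2r_\ell+1\le11\cdot2^\ell$. Finally, set
$$F=F_{\rm root}+c_0\sum_\ell\varrho(p_\ell),\qquad c_0=1/256.$$

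Let $\pi_j$ be the product, along the path to leaf $j$, of $\chi_k$ at right turns and $1-\chi_k$ at left turns. These weights are nonnegative and sum to $1$.

**Lemma 4.**

(i) We have $\sum_j(\|\nabla\pi_j\|+\|\nabla^2\pi_j\|)\le C$ and $|\langle\nabla\pi_j(x),x\rangle|\le CH$. This remains true if some of the $\chi_k$ are replaced by zero.

If $1/2\le\|\theta_k\|\le2$ for all $k$, then also:

(ii) $-11\cdot2^H\le F_{\rm root}\le0$ and $\|\nabla^2F\|\le C$.

(iii) $\|\nabla F(x)\|\ge c_0/4$ whenever $x$ does not touch key $K$.

*Proof.* (i) Where $\chi_k$ has a nonzero derivative, $\omega_k\in[r_\ell,2r_\ell]$, and hence $\varrho(p_\ell)\ge2r_\ell$. Since $\|\nabla\omega_k\|\le3/2$ and $\|\nabla^2\omega_k\|\le1/(2\varrho)$, we obtain
$$\|\nabla\chi_k\|\le C/r_\ell,\qquad\|\nabla^2\chi_k\|\le C/r_\ell^2.$$
Let $a_\ell$ and $b_\ell$ be the largest sums of gradient norms and Hessian norms of the weights within a subtree of level $\ell$. The product rule gives
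$$a_\ell\le a_{\ell-1}+C/r_\ell,\qquad b_\ell\le b_{\ell-1}+Ca_{\ell-1}/r_\ell+C/r_\ell^2,$$
so both sequences are bounded. Also, $\langle\nabla\omega_k,x\rangle=\omega_k+1/(2\varrho)$. Thus $|\langle\nabla\chi_k,x\rangle|\le C$ for each of the $H$ factors of $\pi_j$.

(ii) Induction in (8) gives $-D_\ell\le F_k\le0$. Level $\ell$ adds at most $C2^\ell/r_\ell+C$ to the gradient bound, so $\|\nabla F_k\|\le C(4/3)^\ell$. Therefore
$$\nabla^2F_k=(1-\chi_k)\nabla^2F_{\rm left}+\chi_k\nabla^2F_{\rm right}-\nabla^2h_k+\mathcal E_k,$$
where
$$\|\mathcal E_k\|\le C(4/3)^\ell/r_\ell+C2^\ell/r_\ell^2\le C(8/9)^\ell.$$
The matrix $\nabla^2h_k$ has norm at most $C$ and acts only on block $\ell$. For $v=(v_1,\dots,v_H)$, induction now gives
$$|v^\top\nabla^2F_{\rm root}v|\le C\|v\|^2+C\sum_\ell\big(\|v_\ell\|^2+(8/9)^\ell\|v\|^2\big)\le C\|v\|^2.$$
The remaining term of $F$ has Hessian norm at most $c_0$.

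(iii) Walk down from the root. At key $k$, go left if $\omega_k\le1$, go right if $\omega_k\ge2r_\ell$, and otherwise stop. At every key passed, $\chi_k\in\{0,1\}$ and $\nabla\chi_k=0$. In both cases below, write $t=\langle e_k,\psi(p_\ell)\rangle$ with $\ell=\ell(k)$.

*Case 1: the walk stops at $k$.* Differentiate along $e_k$ in block $\ell$. We have $\partial\omega_k=1-t/2\ge1/2$, so $\partial h_k\ge1/2$ and $\partial\chi_k\ge0$. The factor multiplying $\partial\chi_k$ is $F_{\rm right}-D_{\ell-1}-F_{\rm left}\le0$.

Within the two subtrees, only the function at leaf $k-1$ depends on $p_\ell$. Its derivative is $-\|\theta_k\|(1-t^2)/\varrho\le0$. Hence $\partial F\le-1/2+c_0$.

*Case 2: the walk reaches a leaf.* This is not leaf $K$, because $x$ does not touch $K$. Call it $k-1$. The walk went left at $k$, so $\omega_k\le1$. With $h'=h_{(\ell)}'(\omega_k)\ge0$, the gradient of $F$ in block $\ell$ is
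$$-ae_k+b\psi,\qquad a=h'+\frac{\|\theta_k\|}\varrho,\qquad b=\frac{h'}2+\frac{\|\theta_k\|t}\varrho+c_0.$$
Its component along $e_k$ is at most $-\|\theta_k\|(1-t^2)/\varrho+c_0t$. There are three possibilities.

- If $\varrho\le4$, then $1-t^2\ge\varrho^{-2}$ shows that this component is at most $-1/128+c_0=-c_0$.
- If $t\le-3/4$, this component is at most $-3c_0/4$.
- Otherwise $\|\psi\|^2\ge15/16$, and $\omega_k=\varrho(t-1/2)\le1$ gives $|t|\le3/4$. The Gram matrix of $(e_k,\psi)$ then has least eigenvalue at least $3/16$. Since $a+|b|\ge c_0$, the squared norm of the gradient is at least $3c_0^2/32\ge(c_0/4)^2$. ∎

### D.2 Components and Scaling

Let $Z=c_1\sqrt B$ for a small universal constant $c_1$, and let $1\le R\le Z$. Draw independent standard Gaussians $z_i=(z_i^0,z_i')\in\mathbb R\times\mathbb R^d$ and, for odd $k$, $w_i^k\in\mathbb R^m$. Define
$$\bar f_i(x)=F(x)-\frac R{\sqrt m}\sum_{k\text{ odd}}\pi_{k-1}(x)\langle w_i^k,\psi(p_1)\rangle+\frac Z{\sqrt d}\big(Hz_i^0+\langle z_i',x\rangle\big). \tag{9}$$

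Call the instance *good* if, for all $i$ and $k$,

- $\|\theta_k\|\in[1/2,2]$, $\|w_i^k\|\le2\sqrt m$ and $\|z_i'\|\le2\sqrt d$;
- the means over $i$ of $w_i^k$ and $z_i'$ have norms at most $2\sqrt{m/n}$ and $2\sqrt{d/n}$.

By Gaussian concentration, goodness fails with probability at most $CnKe^{-cd/H}$. For a good instance with average $\bar f$, Lemma 4 gives the following.

- Each $\bar f_i$ is $CR$-smooth, and $\|\nabla\bar f_i-\nabla\bar f\|\le CZ$.
- We have $\|\nabla\bar f-\nabla F\|\le CZ/\sqrt n\le c_0/8$. So $\|\nabla\bar f(x)\|\ge c_0/8$ unless $x$ touches $K$.
- We have $\bar f(0)-\inf\bar f\le C2^H$. Indeed, the averaged noise term is bounded, and the averaged linear term is dominated by $c_0\sum_\ell\varrho(p_\ell)\ge c_0\|x\|$.

Set $f_i(x)=(16\varepsilon\delta/c_0)\bar f_i(x/\delta)$, where $\delta=C\varepsilon R/L$ with $C$ large. Assumption 1 then holds, and Assumption 2 holds because $c_1$ is small. The initial gap is at most $C\varepsilon^2R2^H/L$. It is at most $\Delta$ if we let $H$ be the largest integer with
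$$2^H\le c_2T/R, \tag{10}$$
for a small universal constant $c_2$. By (2), $H\ge2$ and the blocks fit in $\mathbb R^d$. Every $\varepsilon$-stationary point of $f$ touches $K$ after rescaling. From now on we work with the unscaled functions (9).

### D.3 Truncation

Let $\bar f_i^{[k]}$ be obtained from (9) by replacing $\chi_{k'}$ and $h_{k'}$ with zero for all $k'\ge k$. The leaves $j\ge k$ then have weight zero, so the truncated instance does not depend on $\xi_{>k}$ or $w^{>k}$. Its values and gradients agree with those of $\bar f_i$ at every point that touches no key $\ge k$.

For odd $k$, put $\Psi(x)=\pi_{k-1}^{[k]}(x)\psi(p_1)$, using the truncated weight. Then
$$\bar f_i^{[k]}(x)=g_i(x)-\frac1{\sqrt m}\langle\xi_k+Rw_i^k,\Psi(x)\rangle+\frac Z{\sqrt d}\big(Hz_i^0+\langle z_i',x\rangle\big), \tag{11}$$
where $g_i$ depends only on $\xi_{<k}$ and $w^{<k}$.

**Lemma 5.** Let $k$ be odd, fix $\xi_{\le k}$ and $w^{<k}$, and put $X_i=(z_i,w_i^k)$. On $\bar f_i^{[k]}$, a forward pass is equivalent to a scalar measurement of $X_i$. A backward pass is equivalent to a masked measurement with $\beta=CmR^2/Z^2$. If $k\ge3$, a query that does not touch $k-1$ measures $z_i$ alone.

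*Proof.* The first claim is immediate from (11). A backward pass is equivalent to observing
$$\Big(\big(\bar f_i^{[k]}(x)-\langle\nabla\bar f_i^{[k]}(x),x\rangle\big)/H,\ \nabla\bar f_i^{[k]}(x)\Big).$$
Up to a known shift, this vector equals $(Z/\sqrt d)(z_i+\Gamma w_i^k)$, where
$$\Gamma=-\frac{R\sqrt d}{Z\sqrt m}\begin{pmatrix}(\Psi-\Psi'x)^\top/H\\ \Psi'^\top\end{pmatrix}.$$
Lemma 4(i) and $\|\psi'(p)p\|\le1$ give $\|\Psi'\|\le C$ and $\|\Psi-\Psi'x\|\le CH$. Since $\Gamma$ has $m$ columns and $d\le2m$, we get $\|\Gamma\|_F^2\le CmR^2/Z^2$. The last claim holds because $\Psi$ contains the factor $\chi_{k-1}$. ∎

## E Proofs of Theorems 2 and 3

### E.1 Parameters

In Model A, set $S=0$ in the formulas below. Choose a large constant $C_1$, then a small constant $c_3$, and put
$$W=\lceil c_3B\rceil,\qquad R=C_1\Big(1+\frac Q{dT}+\sqrt{\frac{WS}{nd}}\Big).$$
We may assume $Q<cd\sqrt B\,T$ with $c$ sufficiently small. Since $S\le nd$ and $B\ge C_0$, we then have $R\le Z$ and $W\le n/4$.

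Let $K'=2^{H-1}$ be the number of odd keys, and put $\bar Q=8Q/K'$. By (10), $K'\ge c_2T/(4R)$, so $\bar Q\le CdR^2/C_1$. Therefore
$$m+\bar Q+W\beta+WS/n\le CmR^2\big(1/C_1+c_3/c_1^2\big). \tag{12}$$
The factor in parentheses can be made as small as we wish.

We will show that a successful algorithm has $N\ge K'W/4$. This is at least $cBT/R$, which proves both theorems.

Suppose instead that $N<K'W/4$. List the queries in order, ordering each sweep arbitrarily, and treat the output as a last query. In Model B, regard the output as a final sweep of no cost. There are at most $J=CndT$ queries. By (2), $d/H$ exceeds any required multiple of $\log(nKJ)$.

### E.2 Early Queries

Let $\tau_k$ be the position of the first query that touches key $k$, with $\tau_0=1$. For odd $k$ and a position $\tau\ge\tau_{k-1}$, define two loads.

**Model A.** Let $N_k(\tau)$ count the components whose first backward pass lies in $[\tau_{k-1},\tau)$. Let $Q_k(\tau)$ count the forward passes in that interval, with each repeated backward pass counted $d+1$ times. Add to it all forward passes made before $\tau_{k-1}$ on the components counted by $N_k(\tau)$.

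**Model B.** Let $N_k(\tau)$ be the cost of the steps from the one containing $\tau_{k-1}$ up to, but excluding, the one containing $\tau$. Let $Q_k(\tau)$ count the forward passes made during visits in $[\tau_{k-1},\tau)$.

Query $\tau$ is *early for $k$* if $N_k(\tau)<W$ and $Q_k(\tau)\le\bar Q$.

**Lemma 6.** For odd $k$, in the run on $\bar f^{[k]}$, the probability that a query early for $k$ touches $k$ is at most $1/8$.

*Proof.* Write $\xi=\xi_k$, $w_i=w_i^k$ and $y_i=\xi+Rw_i$. Let $y_0=\xi+R_0w_0$, where $w_0$ is a new standard Gaussian and $R_0$ is a large constant. The algorithm does not see $y_0$.

Fix a $1/4$-net of the unit sphere in $\mathbb R^m$ of size at most $9^m$. An observer follows the run. For each early query with $p_1\ne0$, it rounds $p_1/\|p_1\|$ to the net. Let $\mathcal C$ consist of these net points and $0$. The observer keeps only the point $\phi\in\mathcal C$ that maximizes $\langle\phi,y_0\rangle$.

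We first prove that
$$\mathbb E\Big\langle\phi,\sum_{i=1}^nw_i\Big\rangle\le C\big(m+\bar Q+W\beta+WS/n\big)^{1/2}. \tag{13}$$
For this purpose, condition on the seed, $\xi_{\le k}$, $w^{<k}$ and $w_0$, and apply Lemma 5.

*Model A.* Stop when the last early query is issued, without answering it. That moment is recognizable from the indices and types of the queries. If no query is early, let the run finish.

Consider a component whose first backward pass is an answered early query. By (E2) and (E3), its exposure is at most $\beta$ plus its total number of scalar measurements. Here a repeated backward pass counts as $d+1$ scalar measurements.

Every other component has exposure zero before $\tau_{k-1}$, by (E1). Its exposure is thus at most its number of later scalar measurements. The total exposure is at most $W\beta+\bar Q$, and Lemma 1 gives (13).

*Model B.* The step containing $\tau_{k-1}$ is a stopping time for the indices. We may therefore draw all later indices from a second independent sequence, and condition on the first sequence.

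The observer simulates that step and at most $W-1$ further steps. It halts before answering a forward pass that would take the load above $\bar Q$. It also halts at a sweep, after recording the early points of the sweep. Those points require no answers, and no later query is early because $n\ge W$.

The observer's state consists of the algorithm's state, counters, a halting flag and $\phi$. It therefore takes at most $e^{CS}$ values. Before $\tau_{k-1}$, all answers depend on $z$ alone. So after the step containing $\tau_{k-1}$, the state is a function of $z$ and $w_{i_0}$, where $i_0=i_0(z)$ is the index visited in that step. If there is no such visit, take $i_0=1$.

Now give the observer $2W$ opportunities to take a further step, each accepted by an independent fair coin. In this model, $\mathcal C$ and $\phi$ refer to the early queries it actually sees. This is the process of Lemma 3, which gives (13). With probability at least $1/2$, independently of the run, at least $W$ opportunities are accepted. In that case the observer sees every early query.

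*Conclusion in both models.* Remove the conditioning. The Gaussian vector
$$\xi-\frac{w_0}{R_0}-\frac1R\sum_{i=1}^nw_i$$
is uncorrelated with each of $y_0,\dots,y_n$, and hence independent of them. By (11), $\phi$ depends on $(\xi,w_0,\dots,w_n)$ only through $y_0,\dots,y_n$. Thus
$$\mathbb E\langle\phi,\xi\rangle\le\frac{\sqrt m}{R_0}+\frac1R\,\mathbb E\Big\langle\phi,\sum_{i=1}^nw_i\Big\rangle.$$

Let $Y=\max_{v\in\mathcal C}\langle v,\xi\rangle\ge0$. The choice of $\phi$ gives
$$Y\le\langle\phi,\xi\rangle+2R_0\max_{v\in\mathcal C}|\langle v,w_0\rangle|.$$
The set $\mathcal C$ is independent of $w_0$, so the last maximum has mean at most $\sqrt{2\log(2J)}$. By (12) and (13), suitable choices of $R_0,C_1,c_3$ and then $C_0$ give $\mathbb EY\le\sqrt m/256$.

If an observed early query touches $k$ and $\|\xi\|\ge\sqrt m/2$, then $Y\ge\|\xi\|/4\ge\sqrt m/8$. This has probability at most $1/32$. Allowing a factor $2$ for the coins in Model B, the probability in the lemma is at most $1/16+e^{-cm}\le1/8$. ∎

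### E.3 Counting the Keys

Couple the runs on $\bar f$ and on all the $\bar f^{[k]}$ by using the same seed and indices. Say that a *jump* occurs if, for some $k$, a query of the run on $\bar f^{[k]}$ touches a key $k'>k$.

That run is independent of $e_{k'}$. A spherical cap at correlation $1/2$ in dimension $m_\ell$ has measure at most $e^{-m_\ell/8}$. So a jump has probability at most $K^2Je^{-d/(32H)}$. By (2), with probability at least $19/20$ the instance is good and no jump occurs.

The true run agrees with the run on $\bar f^{[k]}$ up to and including the issue of the first query that touches a key $\ge k$. Without a jump, that query touches $k$ and no larger key.

Suppose the instance is good, no jump occurs, and the algorithm succeeds. Its output touches $K$, so
$$\tau_0\le\tau_1<\dots<\tau_K<\infty.$$
The intervals that define the loads are disjoint. Hence
$$\sum_{k\text{ odd}}N_k(\tau_k)\le N<K'W/4,\qquad\sum_{k\text{ odd}}Q_k(\tau_k)\le2Q=K'\bar Q/4.$$
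The factor $2$ arises because in Model A a forward pass can be counted twice: once in its own interval, and once with its component's first backward pass.

It follows that $\tau_k$ is early for at least $K'/2$ odd keys $k$. For each such key, the event of Lemma 6 occurs in the run on $\bar f^{[k]}$. The expected number of these events is at most $K'/8$. By Markov's inequality, at least $K'/2$ of them occur with probability at most $1/4$.

The probability that the instance is good and the algorithm succeeds is therefore at most $1/4+1/20$. An algorithm that solves the problem would make this probability at least $\frac23\cdot\frac{19}{20}$, a contradiction. This proves Theorems 2 and 3. ∎
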